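\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\sD}{\mathsf{D}}

\begin{document}

\title{The Capacity Region of the Physically Degraded Cognitive Z-Interference Channel Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete memoryless cognitive Z-interference channel in which the cognitive receiver is free of interference and its output is a function of the primary receiver's output. This physically degraded channel has a single-letter sum capacity, and superposition coding over blocks of channel uses achieves its capacity region. We prove that no algorithm, given such a channel with rational transition probabilities, approximates that region to within any fixed number of bits. The alphabets are finite, and their sizes are part of the input. It follows that no single-letter or finite-letter formula with computable cardinality bounds describes the region for the whole class, even up to a constant gap. The same holds for the larger classes in which the primary receiver is less noisy, more capable, or under strong interference. With the order of the receivers reversed, the region is known to be single-letter. The proof reduces the halting problem to capacity through the nonlocal games of Bowen, Chapman and Vidick. Its main step is an outer bound at low signal-to-noise ratio, uniform in the blocklength, that extracts a quantum strategy from the conditional covariance of a good input.
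\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{I}{n} a cognitive interference channel (CIC), two transmitter--receiver pairs share a medium, and the cognitive transmitter is given the primary transmitter's message in advance \cite{DMT}. The capacity region is known at weak interference \cite{WVA,JV}, at very strong interference \cite{MYK}, and in the better cognitive decoding regime \cite{RTD}. For the discrete memoryless channel (DM-CIC), Vaezi \cite{VaeziMC} unified these three cases. He showed that superposition coding gives a single-letter capacity region whenever the \emph{cognitive} receiver is the more capable one.

The opposite order had been proposed earlier by Vaezi and Vu \cite{VV}. Guided by El Gamal's theorem on more capable broadcast channels \cite{ElGamal}, they defined the DM-CIC whose \emph{primary} receiver is more capable, with the cognitive Z-interference channel (CZIC) as their main example. They gave inner and outer bounds and pointed out why the broadcast argument does not make them meet. The cloud center of the code has to be independent of the primary input, whereas the auxiliary variable of the converse need not be. Later work on the primary-less-noisy channel \cite{VaeziLN} and on the channel with a common cognitive message \cite{RH} also left the general capacity region open. Experience with broadcast channels suggests that at least the physically degraded case should have a simple answer.

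We show that it has no computable answer, even when the interference is one sided. The results are the following.

First, on the degraded DM-CZIC the superposition scheme of \cite{VV} is optimal once it is applied to blocks of channel uses, and the sum capacity is $\max I(X_1,X_2;Y_1)$. This part is elementary.

Second, no algorithm approximates the capacity regions of all rational degraded DM-CZICs to within a constant gap. No algorithm even lists upper bounds that converge to the weighted sum capacity. The difficulty is present for weights on $R_2$ arbitrarily close to one. The alphabets and the weight are inputs to the problem; we make no claim for fixed alphabets or for one fixed weight.

Finally, every finite-letter inner or outer bound with computable cardinality bounds is loose by arbitrarily many bits on some degraded DM-CZIC. So no formula of this kind gives the capacity of either class defined in \cite{VV}.

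Undecidability is already known for channels with memory \cite{EPG} and for network coding \cite{LiNC}, and uncomputability has recently been shown for Gaussian networks \cite{GaussNet} and quantum channels \cite{QCap}. The closest results, which we quote from the account in \cite{GaussNet}, concern ordinary memoryless networks. Peng ruled out one-bit approximation of the capacity of the relay channel and of the sum capacity of the one-sided interference channel, and a single deterministic interference channel can have a noncomputable sum capacity. Those results on sum capacity have no analogue in our class, where the sum capacity is computable. Formulas whose auxiliary alphabets are unbounded, as in \cite{LiFO,BCSL}, are compatible with our theorem.

The one deep result that we use is the refinement of $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} due to Bowen, Chapman and Vidick \cite{BCV}. Section~\ref{sec:models} states it and fixes the channel model. Section~\ref{sec:cap} gives the main theorem. Section~\ref{sec:bounds} builds a channel from a game and deduces the main theorem from an inner and an outer bound for that channel. A summary follows in Section~\ref{sec:sum}, and the longer proofs are in the Appendix.

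\section{Channel Model, Definitions, and Existing Results}\label{sec:models}

\subsection{The degraded cognitive Z-interference channel}

A DM-CIC is a transition law $W(y_1,y_2|x_1,x_2)$ on finite alphabets. The messages $M_1,M_2$ are independent and uniform. The primary transmitter sends $X_1^n(M_1)$, the cognitive transmitter sends $X_2^n(M_1,M_2)$, and receiver $j$ decodes $M_j$ from $Y_j^n$. The capacity region $\mathcal C(W)$ refers to vanishing average error probability. We write $X=(X_1,X_2)$ and use natural logarithms.

\begin{defn}\label{def:deg}
A \emph{degraded DM-CZIC} is a DM-CIC in which $p(y_2|x_1,x_2)=p(y_2|x_2)$ and $Y_2$ is a function of $Y_1$. It is \emph{rational} if all its transition probabilities are rational.
\end{defn}

\noindent Only the two marginal channels affect $\mathcal C(W)$. One may therefore replace $W$ by the product $p(y_2|x_2)p(y_1|x_1,x_2)$, which is the form used in \cite{VV}. By data processing, every input distribution satisfies
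\begin{align}
I(X;Y_1)\ge I(X;Y_2),\qquad I(X_2;Y_1|X_1)\ge I(X_2;Y_2|X_1). \label{eq:classes}
\end{align}
These are the more capable condition and the strong cognitive interference condition of \cite{VV}. The channel is also primary-less-noisy \cite{VaeziLN}. Requiring receiver 1 to decode $M_2$ as well, as in \cite{RH}, does not change its region.

For $\mu\ge0$ define the weighted sum capacity
\[
C_\mu(W)=\max\{R_1+(1+\mu)R_2:(R_1,R_2)\in\mathcal C(W)\}.
\]

\subsection{Nonlocal games}

A game has a finite set of questions, an answer set $\{0,1\}^{\ell(x)}$ for each question $x$, a distribution on pairs of questions, and a rule that accepts or rejects the answers $(a,b)$ to $(x,y)$. A (synchronous) \emph{strategy} of dimension $r$ is a family of orthogonal projections $P_{x,a}$ on $\mathbb C^r$ with $\sum_aP_{x,a}=I$ for each $x$. It answers $(a,b)$ to $(x,y)$ with probability $\frac1r\tr(P_{x,a}P_{y,b})$.

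\begin{thm}[{\cite[Theorems 1.1 and 2.31]{BCV}}]\label{thm:BCV}
There is an algorithm that maps each Turing machine $\mathsf M$ to a game with the following properties.
\begin{enumerate}
\item If $\mathsf M$ halts, some strategy is accepted with probability one and has the form
\[
P_{x,a}=\prod_{j=1}^{\ell(x)}\tfrac12\big(I+(-1)^{a_j}O_{x,j}\big),
\]
where, for each $x$, the $O_{x,j}$ are commuting signed permutation matrices whose squares are $I$.
\item If $\mathsf M$ does not halt, every strategy of every finite dimension is accepted with probability at most $1/2$.
\end{enumerate}
\end{thm}

\section{Capacity of the Degraded DM-CZIC}\label{sec:cap}

\subsection{Superposition coding over blocks}

Call $(U,X^n)$ an \emph{admissible input} if $U$ is finite valued and independent of $X_1^n$. For such an input put
\[
L_\mu=I(X^n;Y_1^n|U)+(1+\mu)I(U;Y_2^n).
\]

\begin{lem}\label{lem:multi}
The capacity region of a degraded DM-CZIC is the closure of the set of rate pairs with
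\[
nR_1\le I(X^n;Y_1^n|U),\qquad nR_2\le I(U;Y_2^n)
\]
for some $n$ and some admissible input. Hence $C_\mu(W)=\sup L_\mu/n$, and $C_0(W)=\max_{p(x)}I(X;Y_1)$.
\end{lem}

\begin{proof}
The converse is Fano's inequality with $U=M_2$. For achievability, treat $n$ channel uses as one letter and use the codebook of \cite{VV}. Draw codewords $u(m_2)$ and $x_1(m_1)$ independently, and draw $x_2(m_1,m_2)$ from $p(x_2|u,x_1)$. Both receivers decode $m_2$ from $Y_2$. Given the correct codeword $u$, the pairs $(x_1,x_2)$ for different $m_1$ are independent with law $p(x_1,x_2|u)$, so the packing lemma \cite{EK} gives the bound on $R_1$. Finally, $L_0\le I(X^n;Y_1^n)$ by degradedness, with equality for constant $U$.
\end{proof}

\subsection{Uncomputability of the region}

Lemma~\ref{lem:multi} lets us compute lower bounds that converge to $C_\mu(W)$. The main theorem says that this cannot be done from above.

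\begin{thm}\label{thm:main}
Fix a rational $\mu_0>0$. Consider triples $(W,\mu,z)$ in which $W$ is a rational degraded DM-CZIC on arbitrary finite alphabets, and $\mu\in(0,\mu_0)$ and $z$ are rational. The set of triples with $C_\mu(W)<z$ is not recursively enumerable.
\end{thm}

\noindent The proof is in Section~\ref{sec:proof}. To state the consequences we need a notion of formula.

\begin{defn}\label{def:formula}
A \emph{finite-letter formula} is an algorithm that produces from $W$ a finite alphabet and finitely many computable continuous functions $f_j(p,R_1,R_2)$, where $p$ is a distribution on that alphabet. Its region is the convex hull of the pairs in $[0,\ln|\mathcal Y_1|]^2$ for which some $p$ makes all the $f_j$ nonnegative.
\end{defn}

\noindent This covers regions given by non-strict mutual information inequalities, Markov conditions and marginal constraints, on any computable number of channel uses and with any computable bounds on the auxiliary alphabets. We say that two regions are \emph{within $c$} if their Hausdorff distance in the maximum norm is at most $c$.

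\begin{cor}\label{cor:gap}
Fix $c\ge0$.
\begin{enumerate}
\item No algorithm outputs, for every rational degraded DM-CZIC $W$, a rational polygon within $c$ of $\mathcal C(W)$.
\item No finite-letter formula is within $c$ of $\mathcal C(W)$ for every such $W$.
\end{enumerate}
Both statements carry over to every larger class, including the two classes defined by \eqref{eq:classes}.
\end{cor}

\begin{proof}
We may take $c$ to be an integer and $\mu_0=1$. Let $\tilde C_\mu(W)$ be the largest weighted sum in the approximating region, so that $|\tilde C_\mu-C_\mu|\le3c$. In both cases the relation $\tilde C_\mu(W)<z$ is recursively enumerable. For a polygon this is clear. For a formula, by compactness, the relation says that the computable number
\[
\max_{p,R_1,R_2}\min\Big\{\min_jf_j,\ R_1+(1+\mu)R_2-z\Big\}
\]
is negative. The channel $W^k$ formed by $k$ uses of $W$ is again a rational degraded DM-CZIC, and $C_\mu(W^k)=kC_\mu(W)$. Thus $C_\mu(W)<z$ if and only if $\tilde C_\mu(W^k)<kz-3c$ for some $k$. This contradicts Theorem~\ref{thm:main}.
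\end{proof}

\subsection{Gaussian outputs and input rewards}

It is easier to analyze a channel with Gaussian noise and a reward on the inputs. Suppose the inputs are finite and
\begin{align}
Y_2=(\phi_2(X_2),Y),\qquad Y_1=(Y_2,Y',\phi_1(X)). \label{eq:form}
\end{align}
Here $\phi_1,\phi_2$ are functions, and $(Y,Y')$ is a computable vector function of $X_2$ plus standard Gaussian noise. For a computable real function $g$ of $X$, define
\[
C_\mu^g=\sup\frac1n\Big[L_\mu+\sum_{i=1}^n\E g(X_i)\Big],
\]
the supremum being over all $n$ and all admissible inputs.

\begin{lem}\label{lem:finite}
From a channel of the form \eqref{eq:form}, a reward $g$, and rationals $\mu,\eta>0$, one can compute a rational degraded DM-CZIC $W$ and an integer $c$ such that $|C_\mu(W)-c-C_\mu^g|\le\eta$.
\end{lem}

\noindent The outputs are quantized, and the reward is paid through a side link to the primary receiver. Appendix A has the details.

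\section{Inner and Outer Bounds for a Channel Built From a Game}\label{sec:bounds}

\subsection{The channel}

Fix a machine $\mathsf M$ and its game. Number the question--answer pairs $k=1,\dots,d$. Define a symmetric $0/1$ matrix $K$ as follows. For $k=(x,a)$ and $l=(y,b)$, put $K_{kl}=1$ if $x=y$ and $a\ne b$, or if these two questions are asked with positive probability, in either order, and these answers are then rejected. A strategy of dimension $r$ is rejected with probability at most
\begin{align}
\frac1r\sum_{k,l}K_{kl}\tr(P_kP_l), \label{eq:loss}
\end{align}
and a perfect strategy has $P_kP_l=0$ whenever $K_{kl}=1$. This encoding of a game by orthogonality relations is the one behind projective packings \cite{MRV}.

Let $1/\kappa\ge4d$ be an integer, and set
\[
q=\kappa^{-4},\qquad \mu=\kappa^{10},\qquad \eps=\kappa^{24},\qquad N=2^{d+1}d\,\eps^{-3}.
\]
Let $\Gamma$ be the diagonal matrix with $\Gamma_{kk}=d+1+k$, and put
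\[
\Lambda=\Gamma+K,\qquad \Theta=\Gamma-K,\qquad Q=\tfrac12(\Lambda-I-\kappa\Theta).
\]
Then $\Lambda,\Theta\succeq2I$ and $Q\succeq0$. We write $|v|_R^2=v^TRv$ for vectors and $\|A\|_\Lambda^2=\tr(\Lambda A\Lambda A)$ for symmetric matrices.

A \emph{profile} is a vector $\tau\in[0,1]^d$ with $\sum_a\tau_{x,a}=1$ for each $x$. It is a \emph{grid profile} if its entries are multiples of $\mu$. For a profile put
\[
A_\tau=\operatorname{diag}(\tau),\qquad \alpha=\tr(\Lambda A_\tau),\qquad \beta=\tr(\Gamma^2A_\tau).
\]

The primary input is a list $X_1=(T_1,\dots,T_N)$ of vectors in $\{\pm1\}^d$. The cognitive input is $X_2=(J,S,V)$, where $J\in\{1,\dots,N\}$, $S\in\{\pm1\}^d$ and $V\in\mathcal V^d$. Here $\mathcal V=2^{-\ell}\mathbb Z\cap[-1,1]$ with $\ell=\max_x\ell(x)$. Let $T_{-J}$ be the list with entry $J$ removed. With independent standard Gaussian vectors $Z,Z',Z''$, the outputs are
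\begin{align}
Y&=\sqrt\eps\,\Lambda^{1/2}V+Z,\nonumber\\
Y'&=\big(\sqrt{\mu\eps q}\,(V-S)+Z',\ \sqrt{\mu\eps}\,Q^{1/2}S+Z''\big),\nonumber\\
Y_2&=(J,Y),\qquad Y_1=(Y_2,Y',T_{-J}). \label{eq:channel}
\end{align}
This has the form \eqref{eq:form}. The reward is $g=g_0-N\,\mathbf 1\{S\ne T_J\}$, where
\[
g_0=-\frac\eps2|V|_\Lambda^2-\frac{\mu\eps}2\big(q|V-S|^2+|S|_Q^2\big)
+\frac{(1+\mu)\eps^2}4\big(2V^T\Lambda A_\tau\Lambda V-\|A_\tau\|_\Lambda^2\big).
\]
We measure the channel by the normalized value
\begin{align}
\psi(\kappa,\tau)=\frac4{\mu\eps^2}\big(C_\mu^g-c_0\big),\qquad c_0=(1+\mu)\ln N+(N-1)d\ln2. \label{eq:psi}
\end{align}

From now on we omit the superscript $n$ and write $T=X_1^n$. Thus $S,V\in\mathbb R^{dn}$, the index $i$ denotes time, and $T_J$ is the sequence of selected entries. A $d\times d$ matrix acts on each letter separately. If $A=\frac1n\sum_i\E V_iV_i^T$, the total expected value of $g_0$ is
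\begin{align}
\bar g_0=-\frac\eps2\E|V|_\Lambda^2-\frac{\mu\eps}2\E\big(q|V-S|^2+|S|_Q^2\big)
+\frac{(1+\mu)\eps^2n}4\big(\|A\|_\Lambda^2-\|A-A_\tau\|_\Lambda^2\big). \label{eq:g0}
\end{align}

\subsection{An inner bound by superposition coding}

\begin{thm}\label{thm:inner}
There is an absolute integer constant $c_1$ with the following property. If $\mathsf M$ halts, then for every $\kappa$ as above some grid profile $\tau$ satisfies
\[
\psi(\kappa,\tau)\ge\alpha+\kappa\beta-(2d)^{c_1}\kappa^2.
\]
\end{thm}

\noindent The cognitive transmitter sends $S=T_J$ and $V=PS$. Here $P$ is the direct sum of the projections of a perfect strategy, acting across time. The cloud center consists of $J$ and a permutation of the time indices. Appendix C evaluates this input.

\subsection{An outer bound for all blocklengths}

\begin{thm}\label{thm:outer}
If $\mathsf M$ does not halt, then for all sufficiently small $\kappa$ and all profiles $\tau$,
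\[
\psi(\kappa,\tau)\le\alpha+\kappa\beta-\kappa^{3/2}.
\]
\end{thm}

\noindent The first obstacle is that the primary input is chosen by an encoder, so $T_J$ need not look random. The index $J$ is there to make it random. The primary receiver profits from the entropy of the unselected entries, and the primary transmitter does not know which entry will be selected. For a variable $B$ on a finite alphabet $\mathcal B$, write $D(B|\cdot)=\ln|\mathcal B|-H(B|\cdot)$ for its entropy deficit.

\begin{lem}\label{lem:select}
Let $\nu=2^{d+1}/N$. Every admissible input satisfies
\[
D(T_J|U,J)\le3D(J)+3H(J|U)+\nu\big(D(T_{-J}|U,J)+dn\big).
\]
\end{lem}

\noindent This is in the spirit of the sampling lemma of Nisan and Zuckerman \cite{NZ}, but the sample may be biased and may depend on the source. It is proved in Appendix D.

The second obstacle is that $V$ may depend on $S$ in an arbitrary nonlinear way, over an arbitrary blocklength. The first component of $Y'$ forces $V$ and $S$ to have almost the same conditional mean given $(U,J,Y)$. We show that a suitable conditional covariance matrix $P$ of $V$ then satisfies $0\preceq P\preceq I$ up to a small error. If the bound of Theorem~\ref{thm:outer} fails, it also nearly satisfies
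\[
P^2=P,\qquad \Gamma P=P\Gamma,\qquad PKP=0.
\]
Its diagonal blocks can then be rounded to an almost perfect strategy, whose dimension is the blocklength. Appendix E carries this out.

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorems~\ref{thm:inner} and~\ref{thm:outer}, the machine $\mathsf M$ fails to halt if and only if there is a $\kappa$ with $\kappa^{10}<\mu_0$ such that
\begin{align}
\psi(\kappa,\tau)<\alpha+\kappa\beta-(2d)^{c_1}\kappa^2 \label{eq:test}
\end{align}
for each of the finitely many grid profiles $\tau$. Each instance of \eqref{eq:test} says that $C_\mu^g<z_0$ for a computable number $z_0$. By Lemma~\ref{lem:finite}, this holds if and only if there are rationals $\eta>0$ and $z$ for which the corresponding $W$ and $c$ satisfy $C_\mu(W)<z<z_0+c-\eta$. If the set in Theorem~\ref{thm:main} were recursively enumerable, we could search for such certificates and enumerate the machines that do not halt. This is impossible.
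\end{proof}

\section{Summary}\label{sec:sum}

Table~\ref{tab} compares the two ways of ordering the receivers. When the cognitive receiver is the better one, the weak condition of being more capable already gives a single-letter region. When the primary receiver is the better one, physical degradedness and one-sided interference together do not even give a computable region. Superposition coding is still optimal on the degraded DM-CZIC, but the size of a scheme that comes within one bit of capacity has no computable bound.

Our channels have large alphabets, and the weight $1+\mu$ depends on the machine. The argument does not settle the problem for fixed alphabets or for a fixed weight. It also does not apply to the scalar Gaussian channel with power constraints.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Ordered DM-CICs on arbitrary finite alphabets}\label{tab}
\centering
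\begin{tabular}{|l|l|l|}
\hline
\bfseries Class & \bfseries Result & \bfseries Reference\\
\hline\hline
Cognitive receiver more capable & single-letter region & \cite{VaeziMC}\\
\hline
Degraded DM-CZIC & single-letter sum capacity & Lemma~\ref{lem:multi}\\
 & block superposition coding optimal & Lemma~\ref{lem:multi}\\
 & region not computable within any constant & Corollary~\ref{cor:gap}\\
\hline
Primary receiver less noisy, more capable, & region not computable within any constant & Corollary~\ref{cor:gap}\\
or under strong interference & & \\
\hline
\end{tabular}
\end{table}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:finite}}

\subsubsection{Finite outputs}
Given $\delta>0$, replace $(Y,Y')$ by a finite-valued pair with a rational law given $X_2$. Choose it so that the new outputs satisfy
\begin{align}
\max_{p(x)}|I(X;Y_j)-I(X;\tilde Y_j)|<\delta,\qquad j=1,2. \label{eq:close}
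\end{align}
Such a pair exists. Under nested quantizers the mutual informations increase to their limits, uniformly in $p$ by Dini's theorem, and the transition probabilities can then be rounded. The pair can be found by exhaustive search. Indeed, the mutual informations are computable, with a modulus of continuity in $p$ that depends only on the input alphabet.

Now make the replacement at one time index after another. Writing $Y_{j,\ne i}$ for the outputs at times other than $i$,
\[
I(X^n;Y_j^n|U)=I(X^n;Y_{j,\ne i}|U)+I(X_i;Y_{ji}|U,Y_{j,\ne i}).
\]
The replacement at time $i$ changes only the last term, and by at most $\delta$ in view of \eqref{eq:close}. The same holds without $U$. Since $I(U;Y_2^n)=I(X^n;Y_2^n)-I(X^n;Y_2^n|U)$, the value $L_\mu/n$ changes by at most $(3+2\mu)\delta$.

\subsubsection{The reward}
Choose an integer $c$ with $g+c>0$. Add an $m$-bit string $\Xi$ to the cognitive input. With probability $\rho(X)$, independently of the other noise, receiver 1 obtains $\Xi$; otherwise it obtains an erasure. Choose $\rho$ rational with $|\rho(x)m\ln2-g(x)-c|\le\delta$. Take $m$ so large that the erasure indicator has entropy at most $\delta$ under every input distribution.

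The new output raises the first term of $L_\mu$ by at most its entropy, which is at most $n\delta+\sum_i\E\rho(X_i)m\ln2$. If $\Xi^n$ is uniform and independent of $(U,X^n)$, the increase is at least $\sum_i\E\rho(X_i)m\ln2$. The second term of $L_\mu$ does not change. The resulting channel $W$ is a rational degraded DM-CZIC, and Lemma~\ref{lem:multi} gives $|C_\mu(W)-c-C_\mu^g|\le(5+2\mu)\delta$. Choose $\delta$ accordingly. \hfill$\square$

\subsection{Facts about Gaussian observations}

Let $B,B'$ be bounded random vectors and let $U$ be any side information. Let $O_t=tB+\mathsf B_t$, where $\mathsf B$ is a standard Brownian motion independent of $(B,B',U)$. The value $O_t$ is a sufficient statistic for the path up to time $t$. The I-MMSE formula \cite{GSV} reads
\begin{align}
I(B;O_t|U)=\frac12\int_0^t\Big(\E|B|^2-\E\big|\E[B|U,O_{t'}]\big|^2\Big)dt'
\le\frac t2\Big(\E|B|^2-\E\big|\E[B|U]\big|^2\Big). \label{eq:immse}
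\end{align}
We also use the filtering identity familiar from stochastic localization (see \cite{EM}),
\begin{align}
\frac d{dt}\E\big|\E[B'|U,O_t]\big|^2=\E\|\Cov(B',B|U,O_t)\|_F^2, \label{eq:filter}
\end{align}
where $\|\cdot\|_F$ is the Frobenius norm. It is the It\^o isometry for the martingale $\E[B'|U,O_t]$, whose differential is the conditional covariance times the innovation.

Finally, if $S$ has $\pm1$ entries and $O$ is any observation, then
\begin{align}
\E\big|\E[S|U,O]\big|^2\le2D(S|U,O)=2D(S|U)+2I(S;O|U). \label{eq:pinsker}
\end{align}
This follows from Pinsker's inequality for each entry and subadditivity of entropy.

\subsection{Proof of Theorem~\ref{thm:inner}}

In this subsection every implied constant is bounded by a fixed polynomial in $d$. In particular, it does not depend on $\kappa$ or on the dimension of the strategy.

\subsubsection{A low-SNR expansion}
Expansions of the following type are classical \cite{PV}. We prove the uniform version that we need. For a centered vector $B$ with covariance $\Sigma$, we claim that
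\begin{align}
I(B;\sqrt\eps B+Z)=\frac\eps2\tr\Sigma-\frac{\eps^2}4\|\Sigma\|_F^2+O(\eps^{5/2}n) \label{eq:lowsnr}
\end{align}
in each of two cases:
\begin{enumerate}
\item[(a)] $B=MS$, where $S$ is uniform on $\{\pm1\}^{dn}$ and $M$ has operator norm $O(1)$;
\item[(b)] $n=1$, $B\in\mathbb R^d$ and $|B|=O(1)$.
\end{enumerate}
Let $\hat B_t=\E[B|O_t]$. It suffices to show that $\E|\hat B_t-\Sigma O_t|^2=O(t^2n)$ for $t\le1$. Then $\E|\hat B_t|^2=t\|\Sigma\|_F^2+O(t^{3/2}n)$, and \eqref{eq:immse} gives \eqref{eq:lowsnr}.

In case (a), \eqref{eq:pinsker} and \eqref{eq:immse} show that $\hat S_t=\E[S|O_t]$ satisfies $\E|\hat S_t|^2\le t\tr\Sigma$. Also $\E[\hat S_t\cdot M^TO_t]=t\tr\Sigma$ and $\E|M^TO_t|^2=t\tr\Sigma+t^2\|\Sigma\|_F^2$. Hence $\E|\hat S_t-M^TO_t|^2\le t^2\|\Sigma\|_F^2$, and we multiply by $M$.

In case (b), $\hat B_t=f(O_t,t)$, where $f(y,t)$ is the mean of $B$ under the tilt $e^{B\cdot y-t|B|^2/2}$. We have $f(0,0)=0$ and $\nabla_yf(0,0)=\Sigma$. The second derivatives in $y$ and the first derivative in $t$ are combinations of moments of total degree three under the tilt, so they are $O(1)$. Therefore $|f(y,t)-\Sigma y|=O(|y|^2+t)$, which gives the required estimate.

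\subsubsection{The input}
Take the perfect strategy of Theorem~\ref{thm:BCV}, of dimension $r$. Each $P_k$ is an average of $2^{\ell(x)}$ signed permutation matrices. It is therefore real and maps $\{\pm1\}^r$ into $\mathcal V^r$. Put $\tau_k^*=\frac1r\tr P_k$, and choose a grid profile $\tau$ within $\mu$ of $\tau^*$ in each entry.

Let $n=mr$. A uniformly random permutation $\Pi$ of the time indices divides them into $m$ ordered groups of size $r$. Let $P$ be the projection on $\mathbb R^{dn}$ that applies $P_k$ to the $k$th components of the letters in each group. Then
\begin{align}
\Gamma P=P\Gamma,\qquad PKP=0,\qquad P\Lambda P=\Gamma P. \label{eq:alg}
\end{align}
Take $T$, $J$ and $\Pi$ uniform and independent, and set $U=(J,\Pi)$, $S=T_J$, $V=PS$. This input is admissible and has $A=A_{\tau^*}$. The variables $S,T_{-J},J,\Pi$ are independent, so
\begin{align}
L_\mu-nc_0=I(S;Y,Y'|\Pi)+(1+\mu)\big[I(V;Y)-I(S;Y|\Pi)\big]. \label{eq:Linner}
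\end{align}

\subsubsection{Evaluation}
Case (a) applies to the two conditional terms. The matrix $M^TM$ is $G_1=\Gamma P$ for $Y$, and $G_1+\mu G_2$ for $(Y,Y')$, where $G_2=q(I-P)+Q$.

For $I(V;Y)$, let $\bar V$ have the law of a single letter of $V$. This law is centered and does not depend on $m$. The sequence $V$ is a uniformly permuted concatenation of $m$ independent, identically distributed blocks. So it is uniform given its type, and its type converges in probability to the law of $\bar V$ as $m\to\infty$. Hence $H(V)=nH(\bar V)-o(n)$. In other words, the divergence of the law of $V$ from the product of its marginals is $o(n)$. By data processing the same is true of $Y$, and thus
\[
I(V;Y)=nI(\bar V;\sqrt\eps\Lambda^{1/2}\bar V+Z)-o(n).
\]
Case (b) applies to the right side.

Now add \eqref{eq:g0} to \eqref{eq:Linner}. The terms of first order in $\eps$ cancel. What remains is
\[
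\frac{\eps^2}4\Big[(1+\mu)\|G_1\|_F^2-\|G_1+\mu G_2\|_F^2-(1+\mu)n\|A_{\tau^*}-A_\tau\|_\Lambda^2\Big]+O(\eps^{5/2}n)-o(n).
\]
By \eqref{eq:alg}, the first two terms in the bracket equal
\begin{align*}
\mu\tr\big((\Lambda-2Q)\Gamma P\big)-\mu^2\|G_2\|_F^2
&=\mu\tr\big((I+\kappa\Theta)\Gamma P\big)-O(\mu^2q^2n)\\
&=\mu n\big[\tr(\Lambda A_{\tau^*})+\kappa\tr(\Gamma^2A_{\tau^*})\big]-O(\mu^2q^2n).
\end{align*}
Divide by $\mu\eps^2n/4$ and let $m\to\infty$. We obtain
\[
\psi(\kappa,\tau)\ge\alpha+\kappa\beta-O\big(\mu+\mu q^2+\sqrt\eps/\mu\big)=\alpha+\kappa\beta-O(\kappa^2).
\]
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:select}}

First consider one letter, with any joint law of $(J,T)$. Let $p$ be the law of $(J,T_J)$. Let $p^*$ be the law of $(J^*,T_{J^*})$, where $J^*$ is uniform and independent of $T$. Let $p_0$ be the uniform law. Data processing gives $\KL(p\|p^*)\le D(J|T)$. By the variational formula for divergence,
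\[
\KL(p\|p_0)=\KL(p\|p^*)+\E_p\ln\frac{p^*}{p_0}\le2\KL(p\|p^*)+\ln\big(1+\chi^2(p^*\|p_0)\big).
\]
By Pinsker's inequality, the $\chi^2$ divergence of $T_j$ from uniform is at most $2^{d+1}D(T_j)$. Hence $\chi^2(p^*\|p_0)\le\nu\sum_jD(T_j)\le\nu D(T)$, and
\begin{align}
D(J,T_J)\le2D(J|T)+\nu D(T). \label{eq:one}
\end{align}

For $n$ letters, let $J^{(i)},T^{(i)}$ denote the letters at time $i$, and let $\mathcal P_i$ denote all earlier letters of $J$ and $T$. Deficits obey the chain rule and increase under conditioning. Applying \eqref{eq:one} given $\mathcal P_i$ yields
\begin{align*}
D(J,T_J)&\le\sum_i\big[2D(J^{(i)}|T^{(i)},\mathcal P_i)+\nu D(T^{(i)}|\mathcal P_i)\big]\\
&\le2D(J|T)+\nu D(J,T)\le3D(J|T)+\nu D(T).
\end{align*}
Since $U$ is independent of $T$,
\[
I(J;T)+I(U;T|J)=I(J;T|U)\le H(J|U).
\]
Therefore
\[
D(T_J|U,J)\le D(J,T_J)+I(U;T|J)\le3D(J)+3H(J|U)+\nu D(T).
\]
Finally, $H(T)\ge H(T_{-J}|U,J)$ gives $D(T)\le D(T_{-J}|U,J)+dn\ln2$. \hfill$\square$

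\subsection{Proof of Theorem~\ref{thm:outer}}

Suppose the bound fails along a sequence $\kappa\to0$. For each of these $\kappa$ there are a profile $\tau$, a blocklength $n$ and an admissible input whose value, normalized as in \eqref{eq:psi}, is
\begin{align}
\psi'>\alpha+\kappa\beta-\kappa^{3/2}>0. \label{eq:hyp}
\end{align}
We construct strategies whose rejection probability tends to zero. The symbols $O(\cdot)$ and $o(\cdot)$ now refer to $\kappa\to0$ with the game fixed. They are uniform in $\tau$, in $n$ and in the input.

\subsubsection{Reduction to conditional means}
Put $U'=(U,J)$ and $\Delta=D(S|U')$. The chain rule gives
\begin{align*}
I(X;Y_1|U)&\le H(J|U)+I(S,V;Y,Y'|U')+H(T_{-J}|U'),\\
I(U;Y_2)&\le H(J)-H(J|U)+I(U';Y).
\end{align*}
Let $w$ be the expected number of times at which $S$ and $T_J$ differ. Then
\begin{align}
L_\mu+\sum_i\E g(X_i)-nc_0\le{}&I(S,V;Y,Y'|U')+(1+\mu)I(U';Y)+\bar g_0\nonumber\\
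&-\big[(1+\mu)D(J)+\mu H(J|U)+D(T_{-J}|U')+Nw\big]. \label{eq:split}
\end{align}
Compare the law of each letter of $T_J$, given the letter of $S$, with the law that has weight $1$ on agreement and weight $e^{-N}$ on each other value. This gives $H(T_J|S)\le Nw+n2^de^{-N}\le Nw+\eps^3n$. Also $\Delta\le D(T_J|U')+H(T_J|S)$ and $\nu d=\eps^3$. By Lemma~\ref{lem:select}, the bracket in \eqref{eq:split} is therefore at least $\mu\Delta/3-2\eps^3n$.

Using independent Brownian motions, introduce the observations
\[
\xi_t=t\sqrt\eps\,\Lambda^{1/2}V+\mathsf B_t,\qquad \zeta_s=s\sqrt\eps\,S+\mathsf B'_s,\qquad s,t\in[0,1],
\]
with $\xi_1=Y$. The second observation exists only in the analysis. Put $G=V-S$. Write $\hat S(s,t)$, $\hat V(s,t)$, $\hat G(s,t)$ for the conditional means given $(U',\zeta_s,\xi_t)$, and abbreviate $\hat S(t)=\hat S(0,t)$, and so on. For a random vector $B$ let
\[
e_R(B)=\frac1{\eps n}\E|B|_R^2,\qquad e(B)=e_I(B).
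\]

The two mutual informations in \eqref{eq:split} sum, with their weights, to
\[
(1+\mu)I(V;Y)-\mu I(V;Y|U')+I(S,V;Y'|U',Y).
\]
The Gaussian maximum entropy bound, together with $\ln(1+x)\le x-x^2/2+x^3/3$, handles the first term. Formula \eqref{eq:immse} handles the other two:
\begin{align*}
I(V;Y)&\le\frac\eps2\E|V|_\Lambda^2-\frac{\eps^2n}4\|A\|_\Lambda^2+O(\eps^3n),\\
I(V;Y|U')&=\frac\eps2\E|V|_\Lambda^2-\frac{\eps^2n}2\int_0^1e_\Lambda(\hat V(t))\,dt,\\
I(S,V;Y'|U',Y)&\le\frac{\mu\eps}2\E\big(q|G|^2+|S|_Q^2\big)-\frac{\mu\eps^2n}2\big[q\,e(\hat G(1))+e_Q(\hat S(1))\big].
\end{align*}
Adding \eqref{eq:g0} and normalizing, we find
\begin{align}
\psi'\le2\int_0^1e_\Lambda(\hat V(t))\,dt-2q\,e(\hat G(1))-2e_Q(\hat S(1))
-\frac{\|A-A_\tau\|_\Lambda^2}\mu-\frac\Delta{\eps^2n}+O(\kappa^2). \label{eq:master}
\end{align}

\subsubsection{First estimates}
By \eqref{eq:pinsker} and \eqref{eq:immse},
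\begin{align}
e(\hat S(s,t))\le\frac{2\Delta}{\eps n}+sd+t\tr(\Lambda A). \label{eq:Sraw}
\end{align}
Second moments of conditional means are nondecreasing in $s$ and $t$, and $\hat V=\hat S+\hat G$. The integral in \eqref{eq:master} is thus $O\big(1+e(\hat G(1))+\Delta/(\eps n)\big)$. For small $\kappa$, the last two contributions are absorbed by the negative terms of \eqref{eq:master}. Since $\psi'>0$, it follows that
\begin{align}
e(\hat G(t))=O(\kappa^4),\qquad A=A_\tau+O(\kappa^5),\qquad \Delta=O(\eps^2n). \label{eq:apriori}
\end{align}
Now \eqref{eq:Sraw} becomes
\begin{align}
e(\hat S(s,t))\le sd+t\alpha+O(\kappa^2). \label{eq:S}
\end{align}
Define the $d\times d$ matrix $F(t)=\frac1{\eps n}\sum_i\E\,\hat S_i(t)\hat S_i(t)^T$. It is positive semidefinite, bounded and nondecreasing in $t$, and $e_R(\hat S(t))=\tr(RF(t))$. By \eqref{eq:apriori}, $e_\Lambda(\hat V(t))=\tr(\Lambda F(t))+O(\kappa^2)$. Substituting $2Q=\Lambda-I-\kappa\Theta$ in \eqref{eq:master} gives
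\begin{align}
\psi'\le\tr F(1)+\kappa\tr(\Theta F(1))-2\int_0^1\tr\big(\Lambda(tF(1)-F(t))\big)dt+O(\kappa^2). \label{eq:master2}
\end{align}

\subsubsection{A bound on early estimates}
We claim that, uniformly in $t\in[0,1]$,
\begin{align}
F(t)\preceq tF(1)+O(\sqrt\eps)I. \label{eq:star}
\end{align}
By continuity we may assume $0<t<1$. Fix a unit vector $u\in\mathbb R^d$, and let $h\in\mathbb R^n$ have entries $u^T\hat S_i(1)$. Then
\[
\E|h|^2=\eps n\,u^TF(1)u=O(\eps n),\qquad \E\big|\E[h|U',\xi_t]\big|^2=\eps n\,u^TF(t)u.
\]
Observe $h$ through a further independent Brownian motion, $O_\rho=\rho h+\mathsf B''_\rho$, and take $\rho=\sqrt\eps$. For an observation $O$, let $\sD(O|\cdot)$ be the average divergence of its conditional law from the law of its Gaussian noise.

A law with mean $v$ has divergence at least $|v|^2/(2\rho)$ from $\mathcal N(0,\rho I)$. Hence
\begin{align}
\frac{\rho\eps n}2\,u^TF(t)u\le\sD(O_\rho|U',\xi_t)=\sD(O_\rho|U')+I(O_\rho;\xi_t|U'). \label{eq:probe}
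\end{align}
We bound the two terms on the right.

Given $(U',\xi_1)$, the variables $S$ and $O_\rho$ are independent. So $\E[h|U',O_\rho]$ has entries $u^T\E[S_i|U',O_\rho]$. Also $I(S;O_\rho|U')\le I(h;O_\rho|U')\le\frac\rho2\E|h|^2$. By \eqref{eq:immse}, \eqref{eq:pinsker} and \eqref{eq:apriori},
\begin{align*}
\sD(O_\rho|U')=\frac\rho2\E|h|^2-I(h;O_\rho|U')
&\le\frac\rho2\E\big|\E[S|U',O_\rho]\big|^2\\
&\le\rho\Delta+\frac{\rho^2}2\E|h|^2=O(\eps^2n).
\end{align*}

For the second term, the Brownian bridge gives $\xi_t/\sqrt t=\sqrt t\,\xi_1+\sqrt{1-t}\,\tilde Z$. Here $\tilde Z$ is standard Gaussian and independent of $(U',\xi_1,O_\rho)$. By Lieb's form of the entropy power inequality \cite{Lieb}, this operation multiplies the divergence from the standard Gaussian law by at most $t$. Thus
\begin{align*}
I(O_\rho;\xi_t|U')&\le\sD(\xi_t|U',O_\rho)\le t\,\sD(\xi_1|U',O_\rho)\\
&=t\,I(O_\rho;\xi_1|U')+t\,\sD(\xi_1|U')\le t\,\frac\rho2\E|h|^2+O(\eps^2n).
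\end{align*}
In the last step we used $\sD(\xi_1|U')=\frac{\eps^2n}2\int_0^1e_\Lambda(\hat V(t'))\,dt'=O(\eps^2n)$. Dividing \eqref{eq:probe} by $\rho\eps n/2$ proves \eqref{eq:star}.

\subsubsection{Near equality}
Combine \eqref{eq:hyp} and \eqref{eq:master2}. By \eqref{eq:S}, $\tr F(1)\le\alpha+O(\kappa^2)$. By \eqref{eq:star}, $tF(1)-F(t)\succeq-O(\kappa^2)I$. Consequently
\begin{align}
\tr(\Theta F(1))\ge\beta-O(\sqrt\kappa), \label{eq:theta}
\end{align}
and both $\alpha-\tr F(1)$ and $\int_0^1\tr(tF(1)-F(t))\,dt$ are $O(\kappa)$.

The function $\delta(t)=t\alpha-\tr F(t)$ is therefore at least $-O(\kappa^2)$ and has integral $O(\kappa)$. It satisfies $\delta(t)\le t\alpha$. Since $F$ is nondecreasing, it also satisfies $\delta(t')\ge\delta(t)-\alpha(t-t')$ for $t'\le t$. If $\delta(t)>0$, the positive part of $\delta$ thus has integral at least $\delta(t)^2/(2\alpha)$. With $\sigma=\kappa^{1/4}$, we conclude that, uniformly in $t$,
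\begin{align}
\tr F(t)=t\alpha+O(\sigma^2),\qquad F(t)=tF(1)+O(\sigma^2). \label{eq:linear}
\end{align}
The second statement follows from the first and \eqref{eq:star}. By orthogonality of conditional means and \eqref{eq:S},
\begin{align}
e\big(\hat S(s,t)-\hat S(t)\big)=e(\hat S(s,t))-\tr F(t)\le sd+O(\sigma^2). \label{eq:stable}
\end{align}

\subsubsection{The conditional covariance}
Choose $(s,t)$ uniformly in $[0,\sigma]\times[0,\frac12]$, independently of everything else. Let $\Sigma_{SS},\Sigma_{SV},\Sigma_{VV},\dots$ be the conditional covariance matrices given $(U',\zeta_s,\xi_t)$. For a random matrix $M$ write
\[
\langle M\rangle=\frac1n\E\tr M,\qquad \|M\|^2=\langle M^TM\rangle,
\]
where the expectation includes the choice of $(s,t)$. We prove four estimates.

First, by \eqref{eq:filter}, the derivative of $e(\hat S(s,t))$ in $s$ is $\frac1n\E\|\Sigma_{SS}\|_F^2$ at that point. Integrating over $[0,\sigma]$ and using \eqref{eq:stable} gives $\|\Sigma_{SS}\|^2\le d+O(\sigma)$. Also $\langle\Sigma_{SS}\rangle=d-O(\eps)$ by \eqref{eq:S}. Hence
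\begin{align}
\|\Sigma_{SS}-I\|^2=O(\sigma). \label{eq:c1}
\end{align}

Second, fix $s\le\sigma$. We have
\[
I(\zeta_s;\xi_1|U')=I(V;\xi_1|U')-I(V;\xi_1|U',\zeta_s)=I(S;\zeta_s|U')-I(S;\zeta_s|U',\xi_1).
\]
Applying \eqref{eq:immse} to both expressions yields
\[
\int_0^1e_\Lambda\big(\hat V(s,t)-\hat V(t)\big)dt=\int_0^s\big[e(\hat S(s',1))-e(\hat S(s',0))\big]ds'=O(\sigma).
\]
Together with \eqref{eq:apriori} and \eqref{eq:stable}, this shows that $\int_0^1e(\hat G(s,t))\,dt=O(\sigma)$. The integrand is nondecreasing, so $e(\hat G(s,\frac12))=O(\sigma)$. By \eqref{eq:filter}, its derivative in $t$ is $\frac1n\E\|\Sigma_{GV}\Lambda^{1/2}\|_F^2$. Since $\Lambda\succeq I$,
\begin{align}
\|\Sigma_{VV}-\Sigma_{SV}\|^2=\|\Sigma_{GV}\|^2=O(\sigma). \label{eq:c2}
\end{align}

Third, the bounds on $\hat S$ and $\hat G$ give $e(\hat V(s,t))=O(1)$ on the rectangle. So for each fixed symmetric $d\times d$ matrix $R$,
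\begin{align}
\langle R\Sigma_{VV}\rangle=\tr(RA)+O(\eps)=\tr(RA_\tau)+o(1). \label{eq:c3}
\end{align}

Fourth, by \eqref{eq:filter}, $\langle\Theta\Sigma_{SV}\Lambda\Sigma_{VS}\rangle$ is the average over $s$ of $2\big[e_\Theta(\hat S(s,\frac12))-e_\Theta(\hat S(s,0))\big]$. Using \eqref{eq:stable}, \eqref{eq:linear} and \eqref{eq:theta}, we get
\begin{align}
\langle\Theta\Sigma_{SV}\Lambda\Sigma_{VS}\rangle=\tr(\Theta F(1))+O(\sigma)\ge\beta-o(1). \label{eq:c4}
\end{align}
The middle expression is bounded and $\Theta,\Lambda\succeq I$, so $\|\Sigma_{SV}\|=O(1)$.

\subsubsection{Extraction of a strategy}
By \eqref{eq:c1} and \eqref{eq:c2},
\[
0\preceq\Sigma_{GG}=\Sigma_{SS}+\Sigma_{VV}-\Sigma_{SV}-\Sigma_{VS}=I-\Sigma_{VV}+\mathcal E,\qquad\|\mathcal E\|=o(1).
\]
Let $M$ be the positive part of $\Sigma_{VV}-I$. Then $\|M\|^2=\langle M(\Sigma_{VV}-I)\rangle\le\langle M\mathcal E\rangle$, so $\|M\|=o(1)$. The matrix $P=\Sigma_{VV}-M$ satisfies $0\preceq P\preceq I$ and is within $o(1)$ of both $\Sigma_{VV}$ and $\Sigma_{SV}$. From \eqref{eq:c3} and \eqref{eq:c4},
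\[
\langle\Gamma^2P\rangle=\beta+o(1),\qquad\langle\Theta P\Lambda P\rangle\ge\beta-o(1).
\]
On the other hand, $\Theta=\Gamma-K$ and $\Lambda=\Gamma+K$ give the identity
\[
\langle\Gamma^2P\rangle-\langle\Theta P\Lambda P\rangle
=\langle\Gamma^2(P-P^2)\rangle+\tfrac12\|\Gamma P-P\Gamma\|^2+\langle KPKP\rangle.
\]
The three terms on the right are nonnegative, so each is $o(1)$.

View $P$ as a $d\times d$ array of $n\times n$ blocks, and call the diagonal blocks $P_k$. They satisfy $0\preceq P_k\preceq I$. The diagonal entries of $\Gamma$ are distinct integers, so the off-diagonal blocks have norm $o(1)$. It follows that $\langle P_k-P_k^2\rangle=o(1)$ and
\begin{align}
\sum_{k,l}K_{kl}\langle P_kP_l\rangle=o(1). \label{eq:orth}
\end{align}
Thus $\|P_k^2-P_k\|=o(1)$, and $\|P_kP_l\|^2\le\langle P_kP_l\rangle=o(1)$ whenever $K_{kl}=1$. The latter includes distinct answers to the same question. By \eqref{eq:c3}, $\langle P_k\rangle=\tau_k+o(1)$. Hence, for every question $x$,
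\[
\Big\|I-\sum_aP_{x,a}\Big\|^2=1-\sum_a\tau_{x,a}+o(1)=o(1).
\]

It remains to round to exact projections, which is a standard step (compare \cite{KPS}). Label the answers to $x$ by distinct integers $a$, and put $\Omega_x=\sum_aaP_{x,a}$. This symmetric matrix has its spectrum in a fixed interval. The relations above give
\[
\Big\|f(\Omega_x)-\sum_af(a)P_{x,a}\Big\|=o(1)
\]
for every fixed polynomial $f$. Let $f_*(z)=\prod_a(z-a)$, and let $f_a$ be the Lagrange polynomial that is one at $a$ and zero at the other labels. Let $\chi_a$ be the indicator of the points whose nearest label is $a$, with ties broken downward. On the interval, $|\chi_a-f_a|$ is at most a constant times $|f_*|$. Since $\|f_*(\Omega_x)\|=o(1)$, the projections $P'_{x,a}=\chi_a(\Omega_x)$ satisfy $\|P'_{x,a}-P_{x,a}\|=o(1)$. They sum to $I$ for each $x$.

Every realization of the $P'_k$ is therefore a strategy of dimension $n$. By \eqref{eq:loss} and \eqref{eq:orth}, its rejection probability has mean $o(1)$. For small $\kappa$, some realization is accepted with probability greater than $1/2$. By Theorem~\ref{thm:BCV}, $\mathsf M$ halts. This proves Theorem~\ref{thm:outer}. \hfill$\square$

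\end{document}
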